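# Balanced labels trap softmax attention at linear attention during in-context learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is often studied with contexts in which every label appears equally often. Nguyen and Reddy (2024) found that such contexts make some training runs stall at an intermediate accuracy. What has a stalled network learned? We answer this question for their attention head, keeping the item dimension $D$ and the context length $N$ finite and allowing a fully trainable query-key matrix. The head learns linear attention. For every $D$ and every even $N\ge4$, gradient flow has an attractor at infinity, where the value weight diverges as $-t^{1/3}$ and the query-key matrix vanishes. The limiting accuracy is a Student $t$ probability, about $78.6\%$ for $D=63$ and $N=100$. In high dimension, half of all small random initializations reach this attractor, while the other half acquire nearly perfect ICL. The cause is a conservation law of linear attention that softmax breaks with a definite sign.

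## 1 Introduction

A transformer can classify a new item by finding a copy of it in the context and reading off the label of that copy. Small models trained on this task have clarified how ICL depends on the training data (Chan et al., 2022; Reddy, 2023). Nguyen and Reddy (2024) reduced the computation to two numbers, an attention strength $\beta$ and a value weight $w$. They showed that chance fluctuations in the label counts push $w$ to be positive. Gibson et al. (2026) found that statistical biases also guide the formation of induction heads on Markov chains. We recall two observations about what happens without such guidance.

First, balancing the labels turns the origin into a saddle. One branch leads to ICL. The other has $w,\beta<0$ and has been associated with runs that fail or saturate at a suboptimal solution (Reddy, 2023; Nguyen and Reddy, 2024). The existing theory cannot identify this solution. It takes $D\to\infty$ first, and in that limit the negative branch classifies perfectly.

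Second, networks sometimes classify by *elimination*: they attend to dissimilar items and subtract their labels. Singh et al. (2024) observed such anti-induction heads. Dragutinović et al. (2025, Appendix K) observed elimination in one-layer softmax attention and left its study open. To our knowledge, neither its accuracy nor its long-time dynamics has been derived. Guarantees for nearest-neighbor retrieval that hold the value matrix fixed (Li et al., 2024) do not meet this branch.

Softmax attention is known to imitate linear attention in other settings, including long Gaussian prompts (Boursier and Boyer, 2025) and Gaussian mixtures (Gabet et al., 2026). The closest result is that of He et al. (2025). In in-context regression, they find that heads of opposite sign jointly approximate a linear predictor as their query-key weights shrink. There, linear attention is a nearly optimal solution. Here it is a spurious solution, reached by a single head that could have solved the task. The limit resembles the channels to infinity found in MLPs by Martinelli et al. (2025). It contrasts with the drift towards one-hot attention proved for a value-softmax model by Varre et al. (2026).

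**Contributions and outline.** We first show that no query-key matrix lets an eliminating head beat linear attention by more than $O(N^{-1/2})$ in accuracy. Next, we prove that the optimal linear attention predictor is an attractor at every $N$ and $D$, and we compute the rate of approach. We then follow gradient flow from small initialization to infinite time and determine which seeds are trapped. Finally, we identify the label statistic that creates the trap. Proofs are in the Appendix.

## 2 Task formulation

We use the task of Nguyen and Reddy (2024) at infinite task diversity. Each context has fresh independent items $x_1,\dots,x_N\sim\mathcal N(0,I/D)$, where $N\ge4$ is even. A uniformly random half of the items receive the label $\ell_j=+1$, and the rest receive $-1$. The target is a copy of a uniformly chosen item $x_c$. Nothing can be memorized, so we set the MLP logit to zero. The attention logit is

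$$
z=w\sum_{j=1}^N\ell_j\pi_j,\qquad \pi_j=\frac{e^{x_j^TAx_c}}{\sum_k e^{x_k^TAx_c}}. \tag{1}
$$

The loss is $\mathcal L=\mathbb E\,\psi(\ell_cz)$, where $\psi(m)=\log(1+e^{-m})$. The accuracy $\mathrm{Acc}$ is the probability that $\ell_cz>0$, with ties counted as one half.

We study gradient flow on $\mathcal L$ in two models.

- In the *minimal model*, $A=\beta I$ and the parameters are $(w,\beta)$. We set $\|A\|=|\beta|$ and $\gamma=1$.
- In the *matrix model*, $w$ and all entries of $A$ are trained. We use the Frobenius norm and set $\gamma=D$.

By rotation invariance, the matrices $\beta I$ form an invariant set of the matrix model (see Musat et al., 2026, for general reductions of this kind). On this set, both models obey $\dot w=-\partial_w\mathcal L$ and $\gamma\dot\beta=-\partial_\beta\mathcal L$.

Our point of comparison is linear attention, with logit $\frac1N\sum_j\ell_jx_j^TBx_c$. Its loss has a unique minimizer (Appendix A.3). The minimizer and its accuracy are

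$$
B_*=\frac{2DN}{N-1}I,\qquad \mathrm{Acc}_{\rm lin}=\mathbb E\,\Phi\Big(\|x_c\|\sqrt{\tfrac{D}{N-1}}\Big). \tag{2}
$$

Here $\Phi$ is the standard normal distribution function. Equivalently, $\mathrm{Acc}_{\rm lin}$ is the Student $t$ distribution function with $D$ degrees of freedom, evaluated at $\sqrt{D/(N-1)}$.

## 3 Results

### 3.1 Elimination cannot substantially outperform linear attention

A head with $w>0$ can place almost all its attention on the copy. It is then accurate for contexts of exponential length in $D$. A head with $w<0$ can only withhold from the copy an attention weight of about $1/N$. This limits both its accuracy and its speed.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $N$ and $D$, every matrix $A$ and every $w<0$,*

$$
\mathrm{Acc}(w,A)\le \mathrm{Acc}_{\rm lin}+C/\sqrt N .
$$

*Along gradient flow, at any time $t$ with $w(t)<0$,*

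$$
\mathcal L(t)\ge\log2-\frac{|w(0)|}{2(N-1)}-\frac{t}{4(N-1)^2}.
$$

The loss equals $\log2$ when $w=0$. Suppose a head with $w<0$ has loss below $\log2$. Any continuous path that takes it above the accuracy ceiling must first return its loss to chance level. This obstruction does not depend on the optimizer or on how $A$ is parameterized.

### 3.2 Softmax breaks a conservation law

For linear attention with $B=wA$, gradient flow conserves

$$
\Lambda=w^2-\|A\|^2,
$$

as in other homogeneous models (Du et al., 2018). Softmax makes $\Lambda$ drift.

A heuristic gives the direction of the drift. For $A=\beta I$ and moderate $\beta$, the margin is roughly

$$
\frac wN\Big(e^\beta-1+\beta\sqrt{N/D}\;\xi\Big),\qquad \xi\sim\mathcal N(0,1).
$$

The signal-to-noise ratio is proportional to $(e^\beta-1)/\beta$, which increases with $\beta$. A positive head therefore gains by sharpening its attention. A negative head gains by flattening it and compensating with a larger $|w|$. The next theorem establishes the latter effect without approximation.

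**Theorem 2.** *Let $N\ge4$ be even and $D\ge1$. In either model there is a nonempty open set of initial conditions from which*

$$
wA\to B_*,\qquad A\to0,\qquad w(t)\sim-(3\kappa t)^{1/3},\qquad \mathrm{Acc}\to\mathrm{Acc}_{\rm lin}. \tag{3}
$$

*The constant $\kappa>0$ is given in (9). The same holds when $A=W_K^TW_Q$ and the two square factors are trained separately.*

We call a trajectory satisfying (3) *trapped*. Its logit converges to that of the optimal linear attention predictor, and its attention weights become uniform.

### 3.3 The initialization selects between retrieval and linear attention

We now determine which trajectories are trapped. For $\theta_0=(w_0,A_0)$, define

$$
p_0=w_0+\sqrt\gamma\,\operatorname{tr}A_0/D .
$$

In the minimal model this is $w_0+\beta_0$.

**Theorem 3.** *Fix $C_0\ge1$ and $\varepsilon>0$. There is $D_0$ such that the following holds in either model whenever $D\ge D_0$ and $N\ge D/C_0$. Fix $\theta_0$ with $p_0\ne0$, and start gradient flow at $\alpha\theta_0$. For all sufficiently small $\alpha>0$:*

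*(a) If $p_0<0$, the trajectory is trapped. Moreover, there are times $t_1<t_2$ with $|\mathrm{Acc}(t_1)-\mathrm{Acc}_{\rm lin}|<\varepsilon$ and $\mathrm{Acc}(t_2)<\frac12+\varepsilon$.*

*(b) If $p_0>0$ and $N\le D^{3/2}$, the loss is eventually below $\varepsilon$.*

The loss of linear attention is bounded below in terms of $C_0$, so the two outcomes are exclusive for small $\varepsilon$. In the range $D/C_0\le N\le D^{3/2}$, a centered Gaussian initialization therefore reaches each outcome with probability tending to $1/2$ as its scale tends to zero.

Part (a) shows that the approach to the trap is not monotone. The head first sharpens its avoidance of the copy, which drives its accuracy down to nearly chance. It later flattens its attention and recovers to $\mathrm{Acc}_{\rm lin}$. The loss decreases throughout.

### 3.4 Negative label correlations create the trap

Now let the labels have any exchangeable law that is independent of the items, and put $\rho=\mathbb E[\ell_1\ell_2]$. Balanced labels have $\rho=-1/(N-1)$. Independent fair labels have $\rho=0$.

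**Proposition 4.** *If $\rho\ge0$, then $\dot w>0$ and $\mathcal L\ge\log2$ at every point with $w\le0$. If $\rho\le-2^{2-N}$, there is a nonempty open set from which gradient flow keeps $w<0$ and $\mathcal L<\log 2$ forever.*

Up to an exponentially narrow window, independent labels thus sit at the threshold where elimination stops being useful.

## 4 Predictions for experiments

The theorems suggest four tests in larger models. We have not run these experiments.

**The height of the plateau.** For the values $D=63$ and $N=100$ used by Nguyen and Reddy (2024), equation (2) gives $\mathrm{Acc}_{\rm lin}\approx0.786$. This exceeds the $75\%$ cutoff that they use to score ICL acquisition on balanced contexts. A trapped head that is trained for long enough would pass that test.

**Vanishing query-key weights.** In stalled runs, the query-key matrix should eventually shrink as $t^{-1/3}$ while the value weight grows as $t^{1/3}$.

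**Two appearances of one solution.** Runs near chance and runs at an intermediate accuracy may be different stages of the same trajectory, as in Theorem 3(a).

**A longer wait.** From small initialization, an eliminating head needs time at least of order $N^2$ to lower the loss by a constant. Nguyen and Reddy (2024) find an acquisition time of order $N$ for independent labels. Heuristically, the longer wait gives memorization more time to win, which is consistent with the higher task diversity threshold they measure on balanced contexts.

## 5 Conclusion

Balanced labels let an attention head profit from elimination, and a head that commits to elimination converges to linear attention. It then has the capacity of linear attention, which needs $D$ of order $N$, although the same architecture could retrieve from exponentially long contexts.

Our results concern one head, two labels, population gradient flow and infinite task diversity. The constant $D_0$ in Theorem 3 is not explicit. At $D=63$ and $N=100$, we have therefore proved that the attractor exists and computed its accuracy, but have not determined its basin. Extending the analysis to several heads, or to a transformer with LayerNorm and a memorizing MLP, remains open.

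## A Appendix

### A.1 Notation and basic identities

By symmetry, take $c=1$ and $\ell_1=1$, and fix the other labels with $\sum_{j\ge2}\ell_j=-1$. Let $\sigma$ be the logistic function, and write

$$
s_j=x_j^TAx_1,\qquad g=\sum_j\ell_j\pi_j,\qquad \omega=\sigma(-wg),\qquad r=\|x_1\|.
$$

The margin is $wg$. A subscript $1$ on an expectation, probability, standard deviation or covariance denotes conditioning on $x_1$. Given $x_1$, the score $a=s_1$ is fixed, and $s_2,\dots,s_N$ are independent $\mathcal N(0,\tau^2)$ with $\tau=\|Ax_1\|/\sqrt D$. Cauchy–Schwarz gives $|a|\le r\tau\sqrt D$. Since $\pi_2,\dots,\pi_N$ are exchangeable,

$$
\mathbb E_1g=\frac{N\,\mathbb E_1\pi_1-1}{N-1}. \tag{4}
$$

The derivatives of $g$ in $A$ are bounded by polynomials in $\max_j\|x_j\|$, so $\mathcal L$ is smooth. Along the flow, $\int_0^\infty|\dot\theta|^2dt\le\mathcal L(0)$. In particular, the flow exists for all time.

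Regard $g$ as a function of the scores. Put $\mathcal E=\sum_js_j\,\partial/\partial s_j$ and $R=\mathcal Eg-g$. Then

$$
\dot w=\mathbb E[\omega g],\qquad 
\dot\Lambda=2\big(\langle A,\nabla_A\mathcal L\rangle-w\,\partial_w\mathcal L\big)=-2w\,\mathbb E[\omega R]. \tag{5}
$$

We also use

$$
\mathcal L=\log2-\tfrac w2\,\mathbb Eg+\mathbb E\log\cosh(wg/2). \tag{6}
$$

### A.2 The accuracy ceiling and label correlations

**Proof of Theorem 1.** Let $S=\sum_j\ell_je^{s_j}$. For $w<0$, the prediction is correct when $S<0$. We condition on $x_1$. If $\tau=0$, the prediction is a tie.

Suppose $0<\tau\le1$. Then $\mathbb E_1S=e^a-e^{\tau^2/2}$ and $\mathrm{sd}_1(S)^2=(N-1)e^{\tau^2}(e^{\tau^2}-1)$. The summands have uniformly bounded standardized third absolute moments. The Berry–Esseen theorem gives, uniformly in $y$,

$$
\mathbb P_1\big(S\le y\,\mathrm{sd}_1(S)\big)=\Phi(y+\zeta)+O(N^{-1/2}), \tag{7}
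$$

where

$$
\zeta=\frac{1-e^{a-\tau^2/2}}{\sqrt{(N-1)(e^{\tau^2}-1)}}\le\frac{\min\{r\sqrt D+\tfrac12,\ 1/\tau\}}{\sqrt{N-1}}.
$$

The inequality uses $1-e^{-y}\le\min(y,1)$ and $e^{\tau^2}-1\ge\tau^2$. Hence $\mathbb P_1(S<0)\le\Phi(r\sqrt{D/(N-1)})+C/\sqrt N$.

Suppose $\tau>1$, and put $n=N/2$. Pairing tokens of opposite labels gives $S=e^a+S'-e^{\tau\xi}$. Here $\xi$ is standard normal, and $S'$ is a sum of $n-1$ independent symmetric differences of lognormals, independent of $\xi$. Thus

$$
\mathbb P_1(S<0)\le\tfrac12+\mathbb P_1(0\le S'<e^{\tau\xi}).
$$

Condition also on $\xi$ and on the absolute values of the differences. Let $k$ of these values be at least $e^{\tau\xi}$. The Littlewood–Offord theorem of Erdős (1945) states that a random signed sum with $k$ terms of size at least $y$ lies in a given interval of length $y$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}$. This is at most $(k+1)^{-1/2}$.

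Given $\xi$, the count $k$ is binomial with $n-1$ trials and success probability $q\ge\frac12\Phi(-\xi_+-1)$. Indeed, it suffices that one lognormal exceed $2e^{\tau\xi_+}$ and the other be at most $1$. We have $\mathbb E[(k+1)^{-1}\mid\xi]\le1/(nq)$ and $\mathbb E\,\Phi(-\xi_+-1)^{-1/2}<\infty$. Therefore $\mathbb P_1(S<0)\le\frac12+C/\sqrt N$. Averaging over $x_1$ proves the accuracy bound.

For $w\le0$ we have $(\omega-\frac12)g\ge0$. By (4) and (5), $\dot w\ge\frac12\mathbb Eg\ge-\frac1{2(N-1)}$. Integrating and substituting in (6) proves the loss bound. ∎

**Proof of Proposition 4.** For general labels, the margin is $wg$ with $g=\sum_j\ell_1\ell_j\pi_j$, and $\mathbb Eg=\rho+(1-\rho)\mathbb E\pi_1$. If $\rho\ge0$, this is positive. The first claim follows from (6) and $\dot w\ge\frac12\mathbb Eg$.

For $A=\beta I$ and $\beta\to-\infty$,

$$
\mathbb E\pi_1\to\mathbb P\Big(\min_{j\ge2}x_j^Tx_1>r^2\Big)<2^{1-N}.
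$$

If $\rho\le-2^{2-N}$, it follows that $\mathbb Eg<0$ for some $\beta$. By (6), a small negative $w$ then gives $\mathcal L<\log2$. From the open set $\{w<0,\ \mathcal L<\log2\}$, the flow cannot reach $w=0$. ∎

### A.3 The attractor at infinity

We prove Theorem 2 in the coordinates $B=wA$ and $u=1/w$. Since $g=0$ at $A=0$, the loss

$$
F(B,u)=\mathbb E\,\psi\big(g(uB)/u\big)
$$

extends smoothly across $u=0$. The function $F(\cdot,0)$ is the loss of linear attention, and its Hessian is positive definite.

**The linear optimum.** Put $d_j=x_j^Tx_1$ and $Y=\sum_j\ell_jd_j$. Given $x_1$, the variable $Y$ is $\mathcal N(r^2,(N-1)r^2/D)$. The margin at $B_*$ is $m=2DY/(N-1)$. Its conditional law is $\mathcal N(\mu,2\mu)$ with $\mu=2Dr^2/(N-1)$, the familiar law of a Gaussian log-likelihood ratio. Multiplying its density by $\sigma(-m)$ gives

$$
\frac{e^{-\mu/4}}{\sqrt{4\pi\mu}}\;\frac{e^{-m^2/(4\mu)}}{2\cosh(m/2)}, \tag{8}
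$$

which is even in $m$. Hence $\mathbb E[\sigma(-m)m]=0$. By rotation invariance, $\nabla_BF(B_*,0)$ is a multiple of $I$, so it vanishes. This proves (2).

**The first softmax correction.** Expanding in $\beta$,

$$
g(\beta I)=\frac\beta NY+\frac{\beta^2}N\Big(\frac12\sum_j\ell_jd_j^2-\frac YN\sum_jd_j\Big)+O(\beta^3).
$$

Given $x_1$ and $Y$, each $d_j$ with $j\ge2$ has mean $\ell_j(Y-r^2)/(N-1)$ and variance $(N-2)r^2/((N-1)D)$. The conditional mean of the bracket is therefore

$$
\frac12\Big(r^4-\frac{(Y-r^2)^2}{(N-1)^2}-\frac{(N-2)r^2}{(N-1)D}\Big)-\frac YN\Big(r^2-\frac{Y-r^2}{N-1}\Big).
$$

Terms odd in $Y$ integrate to zero against (8). Collecting the even terms gives

$$
\kappa:=-\partial_uF(B_*,0)=\frac{2D^2N(N-2)}{(N-1)^4}\;\mathbb E\Big[\sigma(-m)\Big(Nr^4-\frac{N-1}Dr^2+\frac{Y^2}N\Big)\Big]. \tag{9}
$$

To show that $\kappa>0$, put $q=Dr^2$, which is $\chi^2_D$. Integrating (8) gives

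$$
\mathbb E_1\sigma(-m)=q^{-1/2}e^{-q/(2(N-1))}J(q),
$$

with $J$ positive and increasing. The first two terms in (9) thus contribute a positive multiple of $\widetilde{\mathbb E}[J(q)(Nq-N+1)]$. Here $\widetilde{\mathbb E}$ refers to the Gamma law with shape $(D+1)/2$ and rate $N/(2(N-1))$. Under this law, $\widetilde{\mathbb E}[Nq-N+1]=D(N-1)>0$. Increasing functions of $q$ have nonnegative covariance, so the contribution is positive. The third term in (9) is also positive.

**A convergence criterion.** *If $w\to-\infty$ and $B$ stays bounded, then $B\to B_*$.*

To see this, note that $\int\|\dot A\|^2dt=\int w^2\|\nabla_BF\|^2dt$ is finite. So $\nabla_BF\to0$ along a sequence of times tending to infinity, and $B\to B_*$ along that sequence. The loss is monotone, so it tends to $F_*:=F(B_*,0)$. Every limit point of $B(t)$ therefore minimizes $F(\cdot,0)$ and equals $B_*$.

**An invariant open set.** The rescaling $(w,A)\mapsto(w/s,sA)$ fixes $B$ and multiplies $u$ by $s$. Thus (5) reads

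$$
\dot\Lambda=2u\,\partial_uF. \tag{10}
$$

Choose $\delta_0$ so that $\partial_uF\le-\kappa/2$ when $\|B-B_*\|\le\delta_0$ and $|u|\le\delta_0$. Then choose $\eta>0$ and $\delta_1\in(0,\delta_0]$ so that $F\ge F_*+\eta$ when $\|B-B_*\|=\delta_0$ and $|u|\le\delta_1$. Define

$$
U=\{w<0,\quad \Lambda>\delta_1^{-2},\quad \|B-B_*\|<\delta_0,\quad \mathcal L<F_*+\eta\}.
$$

This set is open, and any trajectory with $w\to-\infty$ and $B\to B_*$ enters it. It is nonempty, since it contains $(w,B_*/w)$ for all sufficiently negative $w$.

In $U$ we have $|u|<\delta_1$ and $\dot\Lambda\ge\kappa/|w|$. Since $\Lambda$ increases and $\mathcal L$ decreases, $U$ is forward invariant. Also $w^2=\Lambda+O(1)$ in $U$, so $\Lambda\to\infty$ and $w\to-\infty$. The criterion gives $B\to B_*$.

Equation (10) now gives $\dot\Lambda\sim2\kappa\Lambda^{-1/2}$, and hence $|w|^3\sim3\kappa t$. The margin converges pointwise to $m$, which has no atom at zero. The accuracy therefore converges to $\mathrm{Acc}_{\rm lin}$.

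**Separate keys and queries.** For $A=W_K^TW_Q$, use $\Lambda=w^2-\|W_K\|^2$. Equation (10) is unchanged. The matrix $\Gamma=W_KW_K^T-W_QW_Q^T$ is conserved, and

$$
\|W_KW_K^T\|^2=\|A\|^2+\langle W_KW_K^T,\Gamma\rangle.
$$

Both factors therefore stay bounded in $U$. For small $\delta_0$, the least singular value of $A$, and hence that of $W_K$, is at least $c/|w|$. Thus $\|\dot W_Q\|=\|wW_K\nabla_BF\|\ge c\|\nabla_BF\|$. This is all that the convergence criterion needs, and the rest of the proof is unchanged. ∎

### A.4 Moments of the attention output

Define

$$
G(a)=\frac{e^a-1}{e^a+N-1},\qquad \varphi(a)=aG'(a)-G(a)=\int_0^ayG''(y)\,dy.
$$

These are the values of $g$ and $R$ when $s_2=\dots=s_N=0$.

**Lemma 5.** *With an absolute constant $C$,*

$$
|\mathbb E_1g-G(a)|+|\mathbb E_1R-\varphi(a)|\le Ce^{C\tau^2}\tau^2\,\frac{(1+|a|)e^a}N,
$$

$$
\mathrm{sd}_1(g)\le Ce^{C\tau^2}\frac\tau{\sqrt N},\qquad
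\mathrm{sd}_1(R)\le Ce^{C\tau^2}\frac{\tau}{\sqrt N}\Big(\tau+\frac{|a|e^a}N\Big).
$$

*Proof.* Let $\bar s$ be the average of $s_2,\dots,s_N$, and let $\Xi=\log\sum_{j\ge2}e^{s_j}$. Jensen's inequality gives $e^{\Xi}\ge(N-1)e^{\bar s}$. Therefore, in conditional $L^8$ norm,

$$
\|\pi_1\|_8\le\|e^{a-\Xi}\|_8\le Ce^{a+4\tau^2}/N,\qquad \|\pi_j\|_8\le Ce^{4\tau^2}/N\quad(j\ge2). \tag{11}
$$

Write $\pi_1=\sigma(a-\Xi)$, and let $\Delta$ be the Laplacian in $s_2,\dots,s_N$. We have $|\nabla\Xi|^2\le1$ and $\Delta\Xi=1-|\nabla\Xi|^2$. For $f=\sigma$ or $f=\sigma'$, it follows that

$$
|\Delta f(a-\Xi)|\le\max(|f'|,|f''|)(a-\Xi)\le e^{a-\Xi}.
$$

Gaussian integration by parts gives $\partial_\tau\mathbb E_1f(a-\Xi)=\tau\,\mathbb E_1\Delta f(a-\Xi)$. Integrating from $\tau=0$, we find that $\mathbb E_1f(a-\Xi)$ differs from $f(a-\log(N-1))$ by at most $C\tau^2e^{a+4\tau^2}/N$. Exchangeability and another integration by parts give

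$$
\mathbb E_1\mathcal Eg=\frac N{N-1}\Big(a\,\mathbb E_1\sigma'(a-\Xi)+\tau^2\,\mathbb E_1\Delta\pi_1\Big).
$$

Together with (4), this proves the first bound.

Next, $\partial_jg=\pi_j(\ell_j-g)$ and $\partial_jR=\mathcal E\partial_jg$. With $V=\sum_k\pi_k|s_k|$,

$$
|\partial_jg|\le2\pi_j,\qquad |\partial_jR|\le\pi_j(2|s_j|+4V).
$$

By (11) and Hölder's inequality, $\|V\|_4\le Ce^{C\tau^2}(\tau+|a|e^a/N)$. The remaining bounds follow from the Gaussian Poincaré inequality, $\mathrm{sd}_1(f)^2\le\tau^2\,\mathbb E_1\sum_{j\ge2}(\partial_jf)^2$. ∎

### A.5 Dynamics in the negative quadrant

In this section and the next, $A=\beta I$, $N\ge D/C_0$ and $D$ is sufficiently large. The positive constants $c$ and $C$ depend only on $C_0$ and may change from line to line.

Call a point *admissible* if $w\beta>0$, $w^2\le1$, $\gamma\beta^2\le1$ and $\mathcal L<\log2$. The loss is $\log2$ on both axes. A trajectory from an admissible point therefore stays in its open quadrant. It also has $|\Lambda(0)|\le1$.

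Write $w=-v$, $\beta=-b$, $\hat b=\min(b,1)$ and $\tau_0=b/\sqrt D$. Then $a=-br^2$ and $\tau=\tau_0r$.

**Lemma 6.** *If $v>0$, $0<b\le D^{2/5}$ and $\mathcal L<\log2$, then $vb^2\le CD\hat b$ and $\mathbb E[\omega R]>0$.*

*Proof.* We have $\tau_0\le\hat bD^{-1/10}$. Each moment $\mathbb E[r^ke^{C\tau^2}]$ that arises from Lemma 5 is bounded uniformly for large $D$.

*Errors have positive probability.* For $r\in[\frac12,2]$, we have $\tau\le1$ and $\zeta\le C$ in (7). So $S\ge\mathrm{sd}_1(S)\ge\tau\sqrt{N-1}$ with conditional probability at least $c$. Also $\mathbb E_1\sum_je^{s_j}\le2N$. Markov's inequality then gives

$$
\mathbb P_1\big(g\ge c\tau_0/\sqrt N\big)\ge c,\qquad \mathbb E_1\omega\ge c\qquad(\tfrac12\le r\le2). \tag{12}
$$

*The loss bounds $v$.* Since $\psi(-y)\ge y$, (12) and $\mathcal L<\log2$ imply $v\tau_0/\sqrt N\le C$. On bounded intervals, $\log\cosh y\ge cy^2$. Using (12), (6) and Lemma 5 in turn,

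$$
c\,\frac{v^2\tau_0^2}N\le\mathbb E\log\cosh(vg/2)<-\frac v2\,\mathbb Eg\le\frac{Cv\hat b}N .
$$

The last step also uses $-G(a)\le\min(|a|,1)/(N-1)$. Hence $v\tau_0^2\le C\hat b$, which is the first claim.

*The drift has a sign.* For $y\le0$ we have $G''(y)\ge ce^y/N$. Thus $\varphi(a)\ge c\min(a^2,1)/N$ for all $a\le0$. Decompose

$$
\mathbb E[\omega R]=\mathbb E[\omega\varphi(a)]+\mathbb E\big[\omega\,(\mathbb E_1R-\varphi(a))\big]+\mathbb E\,\mathrm{Cov}_1(\omega,R).
$$

By (12), the first term is at least $c\hat b^2/N$. By Lemma 5, the second is at most $C\tau_0^2/N$ in absolute value. Since $\mathrm{sd}_1(\omega)\le\frac v4\mathrm{sd}_1(g)$, the absolute value of the third is at most

$$
C\frac{v\tau_0^2}N\Big(\tau_0+\frac{\hat b}N\Big)\le C\frac{\hat b}N\Big(\tau_0+\frac{\hat b}N\Big).
$$

Altogether, $N\,\mathbb E[\omega R]\ge\hat b^2(c-CD^{-1/10}-C/N)>0$. ∎

**Lemma 7.** *From an admissible point with $w<0$, the trajectory enters $U$. For $D\ge D_0(C_0,\varepsilon)$, it also passes through a point with accuracy below $\frac12+\varepsilon$.*

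*Proof.* While $b\le D^{2/5}$, Lemma 6 and (5) show that $\Lambda$ increases. In particular, $v^2\ge b^2-1$. If $b$ reached $D^{2/5}$, we would have $vb^2\ge D^{6/5}/2$, contradicting Lemma 6. So that lemma applies for all time.

If $\Lambda$ were bounded, the trajectory would stay in a compact subset of $\{b\le D^{2/5},\ \mathcal L\le\mathcal L(0)\}$ inside the open quadrant. On this subset $\dot\Lambda$ has a positive lower bound, which is a contradiction. Hence $v\to\infty$. Lemma 6 gives $vb\le CD$, so the convergence criterion applies and the trajectory enters $U$.

For the second claim, fix $b_2>1$ with $\Phi(2\sqrt{2C_0}/b_2)<\frac12+\frac\varepsilon2$. Consider the region

$$
b\le b_2,\qquad v^2\le(2+8b_2e^{b_2})D.
$$

All error terms below are uniform in this region as $D\to\infty$. Lemma 5 gives $\|\omega-\frac12\|_2\le v\|g\|_2/4=o(1)$. It also shows that $\mathrm{Cov}_1(\omega,g)$ and $\mathrm{Cov}_1(\omega,R)$ have expected absolute value $O(vb^2/(DN))=o(b/N)$.

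On the negative half-line, $|G'|$ and $|\varphi'|$ are $O(1/N)$. Since $r^2\to1$ in $L^2$, we obtain

$$
\mathbb E[\omega g]=\tfrac12G(-b)+o(b/N),\qquad \mathbb E[\omega\,\mathcal Eg]=-\tfrac12bG'(-b)+o(b/N).
$$

The flow in this region is therefore

$$
2N\dot v=1-e^{-b}+o(1),\qquad 2N\gamma\dot b=v\big(e^{-b}+o(1)\big).
$$

For large $D$, it follows that $b$ increases and $d(v^2)/db\le8De^{b_2}$. The trajectory must leave the region because $v\to\infty$, and this bound forces it to leave through $b=b_2$.

At that point, (7) bounds the conditional accuracy by $\Phi(1/(\tau\sqrt{N-1}))+o(1)$ for $r\in[\frac12,2]$. The accuracy is thus at most $\Phi(2\sqrt{2C_0}/b_2)+o(1)<\frac12+\varepsilon$. ∎

### A.6 Dynamics in the positive quadrant

**Lemma 8.** *Let $D\ge D_0(C_0,\varepsilon)$ and $D/C_0\le N\le D^{3/2}$. From an admissible point with $w>0$, the loss falls below $\varepsilon$.*

*Proof.* Put $\beta_1=\log N+1$ and $W=2\sqrt D\beta_1$. Let $\mathcal G$ be the event on which both $|r^2-1|$ and $\max_{j\ge2}x_j^Tx_1$ are at most $1/(20\beta_1)$. Gaussian tail bounds give

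$$
\eta:=\mathbb P(\mathcal G^c)\le CNe^{-cD/\beta_1^2},
$$

which is smaller than any power of $1/D$.

*Large $\beta$.* Suppose $\beta\ge\beta_1$. On $\mathcal G$ we have $\sum_{j\ge2}e^{s_j-a}\le e^{-0.9}<\frac12$, and so $g>\frac13$. Consequently,

$$
\dot w\ge\tfrac13\sigma(-\beta_1)(1-\eta)-\eta>0\qquad\text{if }0<w\le\beta_1, \tag{13}
$$

$$
\mathcal L\le e^{-\beta_1/3}+\eta(1+W)<\varepsilon\qquad\text{if }\beta_1\le w\le W. \tag{14}
$$

*Small $\beta$.* Suppose $0<\beta\le\beta_1$, $0<w\le W$ and $\mathcal L\ge\varepsilon$. We claim that $\mathbb E[\omega R]>0$. Put

$$
h=\frac{\beta^2e^\beta}{(1+\beta)N}.
$$

For large $N$ and $0\le a\le\log N+2$,

$$
\varphi(a)\ge\frac{c\,a^2e^a}{(1+a)N}.
$$

For $a\le18$, this follows from $G''\ge c/N$ on $[0,18]$. For $a\ge18$, the bound $e^a+N-1\le9N$ gives $\varphi(a)\ge\frac{e^a}{9N}(\frac a9-1)$. Hence $\varphi(a)\ge ch$ on $\mathcal G$. Since $|\varphi(a)|\le a^2$ everywhere, the contribution of $\mathcal G^c$ to $\mathbb E|\varphi(a)|$ is at most $C\beta^2\sqrt\eta=o(h)$.

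Because $\beta=O(\log D)$, the $\chi^2$ moment generating function gives $\mathbb E[r^ke^{a+C\tau^2}]\le Ce^\beta$ for each fixed $k$. Lemma 5 then yields

$$
\frac{\mathbb E|R-\varphi(a)|}{h}\le C\Big(\frac{\beta_1^2}D+\frac{\sqrt N}D+\frac{\beta_1}{\sqrt{DN}}\Big)=o(1).
$$

It remains to bound $\mathbb E\omega$ from below. Since $G(a)\ge0$, the same lemma bounds the negative part of the margin:

$$
\mathbb E(wg)_-\le W\,\mathbb E|g-G(a)|\le CW\Big(\frac{\beta_1^3}D+\frac{\beta_1}{\sqrt{DN}}\Big)=o(1).
$$

The inequality $\psi(m)\le2\sigma(-m)+m_-$ now gives $\mathbb E\omega\ge\varepsilon/3$. Combining these estimates,

$$
\mathbb E[\omega R]\ge ch(\varepsilon/3-\eta)-o(h)>0.
$$

By (5), $\dot\Lambda<0$ in this region.

*The trajectory.* Suppose that $\mathcal L\ge\varepsilon$ for all time. Within the positive quadrant, define

$$
S_1=\{\beta\le\beta_1,\ \Lambda\le1\},\qquad S_2=\{\beta\ge\beta_1,\ w\le\beta_1\}.
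$$

The trajectory starts in $S_1$, where $w\le W$ and $\dot\Lambda<0$. It therefore cannot leave through $\Lambda=1$. By (14), any of its points in $S_1\cup S_2$ with $\beta\ge\beta_1$ has $w<\beta_1$, and hence $\Lambda<0$. So it remains in $S_1\cup S_2$.

The set $S_1\cap\{\varepsilon\le\mathcal L\le\mathcal L(0)\}$ is compact and has no critical point, because $\dot\Lambda\neq0$ there. On $S_2$, (13) bounds the gradient away from zero. Thus $|\dot\theta|$ has a positive lower bound along the trajectory. This contradicts $\int|\dot\theta|^2dt<\infty$. ∎

### A.7 Leaving the saddle

**Proof of Theorem 3.** Fix $N$, $D$ and $\theta_0$. Constants may now depend on all three.

Let $y=\sqrt\gamma\operatorname{tr}A/D$ be the coordinate of $A$ along the unit vector $I/\sqrt\gamma$. Let $A^\circ$ be the traceless part of $A$. Since $\mathbb Eg=\operatorname{tr}A/(ND)+O(\|A\|^2)$, equation (6) gives

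$$
\mathcal L=\log2-\lambda wy+O(|\theta|^3),\qquad \lambda=\frac1{2N\sqrt\gamma}.
$$

Put $p=(w+y)/\sqrt2$, and let $\theta_\perp$ denote the remaining orthogonal coordinates. The linearized flow has eigenvalue $\lambda$ along $p$. Its other eigenvalues are $-\lambda$ or $0$. Thus

$$
\dot p=\lambda p+O(|\theta|^2),\qquad \frac d{dt}|\theta_\perp|\le C|\theta|^2.
$$

Choose $M\ge1$, independent of $\alpha$, with $|\theta_\perp(0)|\le M|p(0)|/2$. Fix a small $\delta>0$. While $|\theta_\perp|\le M|p|$ and $|p|\le\delta$,

$$
\frac d{dt}|p|\ge\frac\lambda2|p|,\qquad |\theta_\perp(t)|\le|\theta_\perp(0)|+Cp(t)^2.
$$

For small $\delta$, the second inequality preserves $|\theta_\perp|\le M|p|$. The trajectory therefore reaches $p=\delta\operatorname{sign}(p_0)$, and $\int|\theta|\,dt\le C\delta$ up to that time.

The traceless component of the vector field vanishes on $\{A^\circ=0\}$ and has zero derivative at the origin. Hence $\|\dot A^\circ\|\le C|\theta|\,\|A^\circ\|$. By Grönwall's inequality, $\|A^\circ\|=O(\alpha)$ at the exit time. As $\alpha\to0$, the exit points approach the compact set

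$$
\Sigma=\{A^\circ=0,\quad p=\delta\operatorname{sign}(p_0),\quad |\theta_\perp|\le C\delta^2\}.
$$

For small $\delta$, every point of $\Sigma$ is admissible and has $\operatorname{sign}w=\operatorname{sign}p_0$. Its accuracy is within $\varepsilon/2$ of $\mathrm{Acc}_{\rm lin}$, because $g(\beta I)/\beta\to Y/N$ as $\beta\to0$. Lemma 7 or Lemma 8 applies to each of these points.

The accuracy is continuous wherever $w\ne0$ and $A$ is invertible. The conclusions of those lemmas therefore say that the trajectory visits certain open sets in finite time. By continuous dependence on initial conditions, they hold throughout a neighborhood of $\Sigma$. For small $\alpha$, the exit point lies in this neighborhood, and we take $t_1$ to be the exit time.

If $p_0<0$, the trajectory later has accuracy below $\frac12+\varepsilon$, and it enters $U$ and is trapped by Appendix A.3. If $p_0>0$ and $N\le D^{3/2}$, its loss falls below $\varepsilon$ and stays there. ∎
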